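# A Short Proof of Asymptotic Normality for Joint Mean and Correlation Regression Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof that the joint mean and correlation regression estimator of Tho, Hui and Zou is asymptotically normal when the number of responses $p$ and the number of clusters $n$ satisfy $p=o(n^{1/2})$. Each term of the estimating equations involves at most two responses, so one maximal inequality in fixed dimension controls all the random remainders. A single bound on the Newton map then yields existence, the rate of convergence and asymptotic linearity. The argument also shows that the original statement needs a small correction. Under the original conditions the limit theorem holds with an explicit centering term, and a counterexample shows that this term cannot always be omitted. It is negligible whenever the derivative of the variance function is Hölder continuous of order $1/2$, which includes every variance function listed by the original authors.

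## 1. Introduction

Multivariate data often call for inference on both the means of many responses and the correlations between them. Tho, Hui and Zou (2024), hereafter THZ, addressed this by combining generalized estimating equations (GEEs; Liang and Zeger, 1986) with the covariance regression of Zou et al. (2017). Each of the $p$ responses has its own mean regression coefficients, while a few correlation regression parameters are shared by all responses. Their main result, Theorem 2, asserts joint asymptotic normality at the respective rates $\sqrt n$ and $\sqrt{np}$ when $p=o(n^{1/2})$.

The difficulty in such a result is the growing dimension of the parameter. Xie and Yang (2003) developed GEE theory for a fixed number of parameters. Wang (2011) allowed this number to diverge, using a series of uniform approximations to the random Jacobian, and obtained normality when its cube is $o(n)$. More recently, Gauss and Nagler (2024) treated general estimating equations of diverging dimension by generic chaining. The closest work is the proof of THZ, which is given in three sections of their supplement. We have not had access to the text of those sections, and we use no result from them.

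In this article, we give a proof that needs neither approximations to the random Jacobian, nor chaining, nor a special central limit theorem for quadratic forms. It rests on three observations.

1. The estimating function is a weighted sum of terms that each depend on the coefficients of at most two responses, and the weights have bounded row sums. Its fluctuation can therefore be bounded in fixed dimension and then summed.
2. One inequality for the Newton map gives existence and the rate when used on a ball of fixed radius. On a ball of radius of order $\sqrt{p/n}$, it gives asymptotic linearity.
3. The linear term is a sum over independent clusters, so Lyapunov's theorem applies directly.

The tools are classical. Separating an estimating function into its mean and a centered process goes back to Huber (1967). Fixed point proofs of existence go back to Aitchison and Silvey (1958); see also Jacod and Sørensen (2018) and Kuchibhotla (2018). Sobolev embedding as a source of uniform moment bounds is familiar from Ibragimov and Has'minskii (1981) and Yoshida (2011). Our contribution is the reduction to pairs of responses, and the correction described next.

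Read literally, Theorems 1 and 2 of THZ are false. Their conditions require only a continuous derivative of the variance function, and this permits an incidental parameter bias (Neyman and Scott, 1948) larger than the standard error. We therefore prove both theorems under the conditions of THZ, for the whole range $p=o(n^{1/2})$, with this bias displayed. The uncentered statements follow when $p$ is bounded or the derivative is Hölder continuous of order $1/2$. For every smaller Hölder order we give a counterexample.

Section 2 sets out the model and the results, Section 3 gives the counterexample, and Section 4 concludes. The conditions are listed in the Appendix, and complete proofs follow in the supplementary material.

## 2. A Joint Mean and Correlation Regression Model

For clusters $i=1,\dots,n$, we observe responses $Y_i=(Y_{i1},\dots,Y_{ip})^\top$ with nonrandom covariates $x_i\in\mathbb R^d$. The mean and standard deviation of $Y_{ij}$ are modeled as
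$$
\mu_{ij}(\beta_j)=g^{-1}(x_i^\top\beta_j),\qquad \sigma_{ij}(\beta_j)=h^{1/2}\{\mu_{ij}(\beta_j);\phi_j\},
$$
where the link $g$, the variance function $h$ and the dispersions $\phi_j$ are known. Let $W_0=I_p$, let $W_k=(w^{(k)}_{jl})$, $k=1,\dots,K$, be symmetric similarity matrices with zero diagonals, and put $\Sigma(\alpha)=\sum_{k=0}^K\alpha_kW_k$. The correlation matrix of $Y_i$ is $\Sigma_0=\Sigma(\alpha^{(0)})$, where $\alpha^{(0)}=(1,\rho^{(0)\top})^\top$.

We stack the $\beta_j$ into $\beta$, and write $\vartheta=(\beta^\top,\alpha^\top)^\top$ and $\theta=(\beta^\top,\rho^\top)^\top$. The superscript $(0)$ marks true values. Both $d$ and $K$ are fixed, and $\|\cdot\|$ is the Euclidean or spectral norm.

### 2.1 Estimating Equations

Let $\epsilon_i(\beta)$ have entries $\epsilon_{ij}=(Y_{ij}-\mu_{ij})/\sigma_{ij}$. Let $M_i(\beta)$ be the $pd\times p$ block diagonal matrix with blocks $a_{ij}=\nabla\mu_{ij}/\sigma_{ij}\in\mathbb R^d$. Put $P(\alpha)=\Sigma^{-1}(\alpha)$ and $G=(\operatorname{tr}W_kW_{k'})_{k,k'=0}^K$. The estimating function of THZ is $\psi=(\psi_\beta^\top,\psi_\alpha^\top)^\top$, where
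$$
\psi_\beta(\vartheta)=\sum_{i=1}^nM_i(\beta)P(\alpha)\epsilon_i(\beta),\qquad
\psi_\alpha(\vartheta)=\Big(\sum_{i=1}^n\epsilon_i^\top(\beta)W_k\epsilon_i(\beta)\Big)_{k=0}^K-nG\alpha .
$$
A root $\hat\vartheta$ of $\psi$ gives $\hat\theta=(\hat\beta^\top,\hat\rho^\top)^\top$ through $\hat\rho_k=\hat\alpha_k/\hat\alpha_0$.

### 2.2 Asymptotic Theory

Let $\tilde Z=\operatorname{diag}(\sqrt n I_{pd},\sqrt{np}\,I_{K+1})$, and define
$$
B=\tilde Z^{-1}E\Big\{\frac{\partial\psi(\vartheta^{(0)})}{\partial\vartheta^\top}\Big\}\tilde Z^{-1},\qquad U=\tilde Z^{-1}\operatorname{Cov}\{\psi(\vartheta^{(0)})\}\tilde Z^{-1},\qquad \Omega=B^{-1}UB^{-\top}.
$$
For a set $\mathcal S\subset\{1,\dots,p\}$ of fixed size $q$, let the matrix $\Xi$ select $(\beta_j)_{j\in\mathcal S}$ and $\alpha$ from $\vartheta$. Put $Z=\operatorname{diag}(\sqrt nI_{qd},\sqrt{np}\,I_{K+1})$.

To define the centering term, let $\bar\alpha(\beta)$ be the solution in $\alpha$ of $E\psi_\alpha(\beta,\alpha)=0$, so that $\bar\alpha(\beta^{(0)})=\alpha^{(0)}$. Its first-order Taylor remainder is
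$$
b_\alpha(\beta)=\bar\alpha(\beta)-\alpha^{(0)}-\frac{\partial\bar\alpha(\beta^{(0)})}{\partial\beta^\top}(\beta-\beta^{(0)}),
$$
and we set $b(\beta)=(0_{pd}^\top,b_\alpha^\top(\beta))^\top$.

**Theorem 1.** *Assume Conditions 1–5 in the Appendix, and let $n\to\infty$ with $p=o(n^{1/2})$. There is a constant $c>0$ such that $\Sigma(\alpha)$ is positive definite on the ball $\|\vartheta-\vartheta^{(0)}\|\le c$ and, with probability tending to one, $\psi$ has a root in this ball. Any measurable choice $\hat\vartheta$ of such a root satisfies $\|\hat\vartheta-\vartheta^{(0)}\|=O_p(\sqrt{p/n})$ and*
$$
(\Xi\Omega\Xi^\top)^{-1/2}Z\,\Xi\{\hat\vartheta-\vartheta^{(0)}-b(\hat\beta)\}\xrightarrow{d}N(0,I_{qd+K+1}).
$$

In particular, the theorem covers every consistent sequence of roots.

Turning to $\hat\theta$, let $\bar\Xi$ select $(\beta_j)_{j\in\mathcal S}$ and $\rho$ from $\theta$, and put $\bar Z=\operatorname{diag}(\sqrt nI_{qd},\sqrt{np}\,I_K)$. The Jacobian of $\vartheta\mapsto\theta$ at $\vartheta^{(0)}$ is $\dot f=\operatorname{diag}(I_{pd},J)$, where $J=(-\rho^{(0)},I_K)$. Define
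$$
\bar\Omega=\bar\Xi\dot f\,\Omega\,\dot f^\top\bar\Xi^\top,\qquad \bar b=\dot f\,b(\hat\beta)/\hat\alpha_0 .
$$

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$
\bar\Omega^{-1/2}\bar Z\,\bar\Xi(\hat\theta-\theta^{(0)}-\bar b)\xrightarrow{d}N(0,I_{qd+K}).
$$

The centering never affects the mean regression coefficients. Its size for the remaining parameters is governed by the modulus of continuity $\omega$ of $h'=\partial h/\partial\mu$, defined in Condition 4.

**Corollary 1.** *Under the assumptions of Theorem 1, both $b(\hat\beta)$ and $\bar b$ can be deleted from Theorems 1 and 2 if*
$$
\sqrt p\;\omega(n^{-1/2})\to0. \tag{2.1}
$$
*Condition (2.1) is automatic if $p$ is bounded, or if $h'$ is Hölder continuous of order $1/2$ uniformly in $j$.*

With the centering deleted, these are exactly the conclusions of Theorems 1 and 2 of THZ. The variance functions that they list, namely $\phi$, $\phi\mu$, $\phi\mu(1-\mu)$ and $\mu+\phi\mu^2$, are polynomials in $\mu$. For all of these, the original conclusions thus hold throughout the range $p=o(n^{1/2})$.

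## 3. Necessity of the Centering Term

The next result shows that the order $1/2$ in Corollary 1 cannot be lowered.

**Proposition 1.** *Let $0<\gamma<1/2$, and let $p$ be a multiple of four with $p=o(n^{1/2})$ and $p/n^\gamma\to\infty$. There is a Gaussian model with $d=K=1$ that satisfies all five conditions in the form stated by THZ, has $h'$ Hölder continuous of order $\gamma$, and has a unique root $\hat\vartheta$, for which*
$$
\sqrt{np}\,(\hat\rho-\rho^{(0)})\to\infty\quad\text{and}\quad\sqrt{np}\,(\hat\alpha_0-1)\to-\infty
$$
*in probability, although $\|\Omega\|$ is bounded.*

In this model, roughness of $h$ turns the error in $\hat\beta_j$ into a bias of order $n^{-(1+\gamma)/2}$ in the standardized variance of response $j$. Averaging over responses reduces the noise to order $(np)^{-1/2}$, but does not reduce this bias.

## 4. Conclusion

We have derived the limit theory for joint mean and correlation regression from a maximal inequality in fixed dimension, a Taylor expansion of the mean estimating function, and the theorems of Brouwer and Lyapunov. The proof identifies the one term for which a continuously differentiable variance function is not enough. It also needs only a spectral norm bound on $B^{-1}$, which matters for count data (Section S1). Like the original theory, it treats the dispersions as known.

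## Appendix

All constants below are positive, finite and independent of $n$ and $p$. We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the maximum absolute column and row sums.

**Condition 1.** We have $\epsilon_i(\beta^{(0)})=L_0\varepsilon_i$, where $\Sigma_0=L_0L_0^\top$ is the Cholesky factorization. The $np$ variables $\varepsilon_{ij}$ are independent and identically distributed, with mean zero, variance one and $E|\varepsilon_{ij}|^{4+\eta}\le C_\varepsilon$ for some $\eta>0$.

**Condition 2.** The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ of $L_0$ and $L_0^{-1}$ are at most $C_L$. Also, $\|W_k\|_1\le C_W$ and $\|x_i\|_\infty\le C_X$ for all $k$ and $i$.

**Condition 3.** $\|\beta^{(0)}\|_\infty\le C_\beta$.

**Condition 4.** On $\mathcal I=\{t:|t|\le dC_X(C_\beta+1)\}$, the function $g^{-1}$ is twice continuously differentiable. On $g^{-1}(\mathcal I)$, the functions $h(\cdot;\phi_j)$ are at least $C_h$ and are continuously differentiable uniformly in $j$. The latter means that $h$ and $h'$ are uniformly bounded there, and that
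$$
\omega(t)=t+\sup_j\sup\{|h'(\mu;\phi_j)-h'(\tilde\mu;\phi_j)|:\mu,\tilde\mu\in g^{-1}(\mathcal I),\ |\mu-\tilde\mu|\le t\}
$$
tends to zero as $t\downarrow0$.

**Condition 5.** $\|B^{-1}\|\le C_B$ and $\lambda_{\min}(\Omega)\ge C_\Omega$.

## Supplementary Material

### S1. Discussion of the Conditions

Conditions 1–3 are those of THZ. Condition 4 is their condition restricted to a compact interval. They state it without reference to $\phi_j$, and we read it as holding uniformly in $j$. This is automatic if $h$ and $h'$ are jointly continuous and the $\phi_j$ lie in a compact set.

In Condition 5, THZ bound both $\|B^{-1}\|_1$ and $\|B^{-1}\|_\infty$. This implies our bound, because $\|A\|^2\le\|A\|_1\|A\|_\infty$ for any matrix $A$. The relaxation is useful. For independent Poisson responses with mean one, log link and only an intercept, the $\alpha_0$ row of $B^{-1}$ has $p$ entries of modulus $p^{-1/2}$. Thus $\|B^{-1}\|_\infty\ge\sqrt p$, whereas $\|B^{-1}\|$ is bounded as long as $p\|G^{-1}\|$ is.

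From now on, $C$ and the constants implicit in $O(\cdot)$ do not depend on $n$, $p$, $i$, $j$ or $\vartheta$. We write $\delta=\vartheta-\vartheta^{(0)}$, with blocks $\delta_\beta=(\delta_1^\top,\dots,\delta_p^\top)^\top$ and $\delta_\alpha$. A superscript $0$ on a function denotes its value at $\vartheta^{(0)}$. The conditions have three elementary consequences.

**(a) The matrix $G$.** Since $E\epsilon_i^0=0$, we have $E(\partial\psi_\beta/\partial\alpha^\top)=0$ at $\vartheta^{(0)}$. So $B$ is block triangular with last diagonal block $-G/p$, and $-pG^{-1}$ is a block of $B^{-1}$. As $\alpha^{(0)\top}G\alpha^{(0)}=\operatorname{tr}\Sigma_0^2\le Cp$, it follows that
$$
\|G^{-1}\|\le C/p,\qquad\|\alpha^{(0)}\|\le C. \tag{S.1}
$$

**(b) The weights.** Let $|A|$ denote the entrywise absolute value, and put $V=|P^0|\sum_{k=0}^K|W_k|$. By Condition 2, we can fix $c_0\in(0,1]$ with $c_0\max(\|V\|_1,\|V\|_\infty)\le1/2$. Then $\Gamma=\sum_{m\ge0}(c_0V)^m|P^0|$ has bounded row and column sums. For $\|\delta\|\le c_0$, the Neumann series $P(\alpha)=\sum_{m\ge0}\{-P^0\Sigma(\delta_\alpha)\}^mP^0$ gives, entrywise,
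$$
|P(\alpha)|\le\Gamma,\qquad|P(\alpha)-P^0|\le c_0^{-1}\|\delta\|\,\Gamma. \tag{S.2}
$$
In particular, $\Sigma(\alpha)$ is invertible on this ball, and so is positive definite there by continuity.

**(c) The residuals.** Put $e_{ij}=\epsilon_{ij}^0$, so that $Ee_{ij}^4\le C$ by Conditions 1 and 2. Then
$$
\epsilon_{ij}=s_{ij}e_{ij}+m_{ij},\qquad s_{ij}=\sigma_{ij}^0/\sigma_{ij},\qquad m_{ij}=(\mu_{ij}^0-\mu_{ij})/\sigma_{ij}. \tag{S.3}
$$
By Conditions 2–4, the nonrandom functions $a_{ij}$, $s_{ij}$ and $m_{ij}$ of $\beta_j$ are continuously differentiable for $\|\delta_j\|\le1$, and they and their derivatives are bounded by $C$. Moreover,
$$
m_{ij}=-a_{ij}^{0\top}\delta_j+O(\|\delta_j\|^2),\qquad s_{ij}=1+(\nabla s_{ij}^0)^\top\delta_j+O\{\|\delta_j\|\,\omega(\|\delta_j\|)\}. \tag{S.4}
$$
The first expansion holds because $\mu_{ij}$ has bounded second derivatives and $1/\sigma_{ij}$ is Lipschitz. For the second, $\nabla s_{ij}$ is $h'(\mu_{ij};\phi_j)$ times a bounded Lipschitz function, and subadditivity of $\omega$ gives
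$$
\omega(\lambda t)\le(1+\lambda)\,\omega(t),\qquad\lambda,t\ge0. \tag{S.5}
$$

### S2. Technical Lemmas

Apart from the theorems of Brouwer and Lyapunov, we quote two inequalities.

*Morrey's inequality* (Evans and Gariepy, 1992, Section 4.5.3). Let $S$ be continuously differentiable on the closed ball $\mathcal T\subset\mathbb R^D$ with center $0$ and radius $r$. For $\tau>D$,
$$
\sup_{t\in\mathcal T}|S(t)-S(0)|\le C_{D,\tau}\,r\Big(\frac1{|\mathcal T|}\int_{\mathcal T}\|\nabla S\|^\tau\Big)^{1/\tau}.
$$

*Whittle's inequalities* (Whittle, 1960). Let $\tau\ge2$, and let the vector $\xi$ have independent centered entries with $E|\xi_j|^{2\tau}\le\Lambda$. For any nonrandom vector $t$ and matrix $Q$,
$$
E|t^\top\xi|^\tau\le C_{\tau,\Lambda}\|t\|^\tau,\qquad E|\xi^\top Q\xi-E\xi^\top Q\xi|^\tau\le C_{\tau,\Lambda}\|Q\|_F^\tau,
$$
where $\|\cdot\|_F$ is the Frobenius norm.

Put $F=\tilde Z^{-1}\psi$ and $\nu=F-EF$, and define
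$$
\Delta(r)=\sup_{\|\delta\|\le r}\|\nu(\vartheta)-\nu^0\|.
$$
Note that $\nu^0=F^0$ has covariance matrix $U$. Lemmas 2–4 assume Conditions 1–5.

**Lemma 1.** *Let $f_1,\dots,f_n$ be independent, integrable, continuously differentiable random functions on the ball $\mathcal T$ above, with $E\sup_{\mathcal T}\|\nabla f_i\|^2\le\Lambda$. Then $X=n^{-1/2}\sum_i(f_i-Ef_i)$ satisfies*
$$
E\sup_{t\in\mathcal T}|X(t)-X(0)|^2\le C_D\Lambda r^2 .
$$

**Lemma 2.** *For $0<r\le c_0$, we have $E\Delta^2(r)\le Cpr^2$.*

**Lemma 3.** *For $\|\delta\|\le c_0$,*
$$
\|EF(\vartheta)-B\tilde Z\{\delta-b(\beta)\}\|\le C\sqrt n\,\|\delta\|^2,\qquad\|b(\beta)\|\le\frac Cp\sum_{j=1}^p\|\delta_j\|\,\omega(\|\delta_j\|).
$$

**Lemma 4.** *We have $\|U\|\le C$. If $t=t_n$ is nonrandom with $\|t\|\le C$ and $t^\top Ut=1$, then $t^\top F^0\xrightarrow{d}N(0,1)$.*

### S3. Proofs of the Lemmas

**Proof of Lemma 1.** Let $S=n^{-1/2}\sum_i\xi_if_i$, where the $\xi_i$ are independent random signs, independent of the $f_i$. Replace each $Ef_i$ by an independent copy of $f_i$ using Jensen's inequality, insert the signs, and apply the triangle inequality. This gives
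$$
E\sup|X-X(0)|^2\le4E\sup|S-S(0)|^2 .
$$
Now condition on the $f_i$. Apply Morrey's inequality with $\tau=2D$, then Jensen's inequality, and then Whittle's first inequality to each coordinate of $\nabla S(t)$:
$$
E_\xi\sup|S-S(0)|^2\le C_Dr^2\Big(\frac1{|\mathcal T|}\int_{\mathcal T}E_\xi\|\nabla S\|^{2D}\Big)^{1/D}\le\frac{C_Dr^2}n\sum_i\sup_{\mathcal T}\|\nabla f_i\|^2 .
$$
Taking expectations completes the proof. ∎

**Proof of Lemma 2.** For each pair of responses $(j,l)$, define
$$
u_{jl}=\frac1{\sqrt n}\sum_i(a_{ij}\epsilon_{il}-Ea_{ij}\epsilon_{il}),\qquad v_{jl}=\frac1{\sqrt n}\sum_i(\epsilon_{ij}\epsilon_{il}-E\epsilon_{ij}\epsilon_{il}).
$$
These depend only on $(\beta_j,\beta_l)$, and hence on at most $2d$ coordinates. By (S.3), the derivatives of their $i$th summands are bounded by $C(1+e_{ij}^2+e_{il}^2)$, which has a bounded second moment. Write $\|\cdot\|_*=(E\sup_{\|\delta\|\le r}\|\cdot\|^2)^{1/2}$. Lemma 1 and a variance calculation give
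$$
\|u_{jl}-u_{jl}^0\|_*+\|v_{jl}-v_{jl}^0\|_*\le Cr,\qquad\|u_{jl}^0\|_*\le C .
$$
The $\beta_j$ block and the $\alpha_k$ entry of $\nu-\nu^0$ are, respectively,
$$
\sum_l\{P_{jl}(u_{jl}-u_{jl}^0)+(P_{jl}-P_{jl}^0)u_{jl}^0\}\qquad\text{and}\qquad\frac1{\sqrt p}\sum_{j,l}w_{jl}^{(k)}(v_{jl}-v_{jl}^0).
$$
By the triangle inequality and (S.2), the first has $\|\cdot\|_*$ norm at most $Cr\sum_l\Gamma_{jl}\le Cr$. By Condition 2, the second has norm at most $C\sqrt p\,r$. Summing the squares over the $p$ blocks and the $K+1$ entries proves the lemma. ∎

**Proof of Lemma 3.** By (S.3), $\psi$ is a polynomial of degree at most two in the $e_{ij}$, with continuously differentiable nonrandom coefficients. Hence expectation and differentiation commute, and $B\tilde Z$ is the derivative of $EF$ at $\vartheta^{(0)}$.

For the $\beta$ rows, let $m_i=(m_{i1},\dots,m_{ip})^\top$. We have $m_i=-M_i^{0\top}\delta_\beta+O(\|\delta\|^2)$ in Euclidean norm by (S.4). We also have $M_iP=M_i^0P^0+O(\|\delta\|)$ in spectral norm, by (S.2) and the block diagonal form of $M_i$. Therefore
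$$
E\psi_\beta=\sum_iM_iPm_i=-\sum_iM_i^0P^0M_i^{0\top}\delta_\beta+O(n\|\delta\|^2).
$$
Since $b$ has no $\beta$ component, this proves the first bound for these rows. For the $\alpha$ rows there is no error at all, because
$$
E\psi_\alpha=nG\{\bar\alpha(\beta)-\alpha\}=nG\Big[\frac{\partial\bar\alpha(\beta^{(0)})}{\partial\beta^\top}\delta_\beta-\{\delta_\alpha-b_\alpha(\beta)\}\Big].
$$

To bound $b$, note that
$$
\bar\alpha(\beta)=(nG)^{-1}\Big(\sum_{i,j,l}w_{jl}^{(k)}\{(\Sigma_0)_{jl}\,s_{ij}s_{il}+m_{ij}m_{il}\}\Big)_{k=0}^K .
$$
By (S.4) and $t\le\omega(t)$, the expression in braces has first-order Taylor remainder at most $C\|\delta_j\|\omega(\|\delta_j\|)+C\|\delta_l\|\omega(\|\delta_l\|)$. Summing, and using Condition 2 and (S.1), gives the second bound. ∎

**Proof of Lemma 4.** Split any vector $t$ into $t_\beta$ and $(t_0,\dots,t_K)$, and put $Q=L_0^\top(\sum_kt_kW_k)L_0$. Then $t^\top F^0=n^{-1/2}\sum_i\zeta_i$, where the variables
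$$
\zeta_i=t_\beta^\top M_i^0P^0L_0\,\varepsilon_i+p^{-1/2}(\varepsilon_i^\top Q\varepsilon_i-\operatorname{tr}Q)
$$
are independent and centered. We have $\|M_i^0P^0L_0\|\le C$ and $\|Q\|_F\le\sqrt p\,\|Q\|\le C\sqrt p\,\|t\|$. Whittle's inequalities with $\tau=2+\eta/2$ therefore give $E|\zeta_i|^\tau\le C\|t\|^\tau$.

It follows that $t^\top Ut\le C\|t\|^2$. For bounded $t$, it also follows that $n^{-\tau/2}\sum_iE|\zeta_i|^\tau=O(n^{-\eta/4})$, which is Lyapunov's condition. ∎

### S4. Proofs of the Main Results

**Proof of Theorem 1.** Put $z=-B^{-1}F^0$. It has covariance matrix $\Omega$, and $\|\Omega\|\le C$ by Lemma 4, so $\|z\|=O_p(\sqrt p)$. The roots of $\psi$ correspond to the fixed points of the continuous Newton map
$$
T(\delta)=\delta-\tilde Z^{-1}B^{-1}F(\vartheta^{(0)}+\delta).
$$
Write $F=F^0+EF+(\nu-\nu^0)$. Lemma 3 then gives, for $\|\delta\|\le r\le c_0$,
$$
\|\tilde Z\{T(\delta)-b(\beta)\}-z\|\le C\{\Delta(r)+\sqrt n\,\|\delta\|^2\}. \tag{S.6}
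$$

*Existence and rate.* Take $r=c_0$ in (S.6). Since $\|\tilde Z^{-1}\|=n^{-1/2}$ and $\|b(\beta)\|\le C\|\delta\|\omega(\|\delta\|)$, we obtain
$$
\|T(\delta)\|\le C_1\omega(\|\delta\|)\|\delta\|+R_n,\qquad R_n=Cn^{-1/2}\{\|z\|+\Delta(c_0)\}.
$$
By Lemma 2, $R_n=O_p(\sqrt{p/n})$. Fix $c\in(0,c_0]$ with $C_1\omega(c)\le1/2$. Then $\|T(\delta)\|\le\|\delta\|/2+R_n$ on the ball $\|\delta\|\le c$, where $\Sigma(\alpha)$ is positive definite by (b) in Section S1.

With probability tending to one, $R_n\le c/2$. In that event $T$ maps the ball into itself, and has a fixed point by Brouwer's theorem. Every fixed point $\hat\delta$ in the ball satisfies $\|\hat\delta\|\le2R_n=O_p(\sqrt{p/n})$.

*Linearity.* Now take $r=C_2\sqrt{p/n}$ in (S.6). For large $C_2$, this ball contains $\hat\delta=T(\hat\delta)$ with probability arbitrarily close to one for all large $n$. Lemma 2 gives $\Delta(r)=O_p(p/\sqrt n)$, and so
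$$
\|\tilde Z\{\hat\delta-b(\hat\beta)\}-z\|=O_p(p/\sqrt n)=o_p(1). \tag{S.7}
$$

*Normality.* Let $H$ be a nonrandom matrix with a fixed number of rows, $\|H\|\le C$ and $\lambda_{\min}(HH^\top)\ge1$. The eigenvalues of $H\Omega H^\top$ then lie in $[C_\Omega,C]$. For a fixed unit vector $y$, the vector $t=-B^{-\top}H^\top(H\Omega H^\top)^{-1/2}y$ is bounded and satisfies $t^\top Ut=1$. Lemma 4, the Cramér–Wold device and (S.7) give
$$
(H\Omega H^\top)^{-1/2}H\tilde Z\{\hat\delta-b(\hat\beta)\}\xrightarrow{d}N(0,I). \tag{S.8}
$$
Taking $H=\Xi$ and using $\Xi\tilde Z=Z\Xi$ completes the proof. ∎

**Proof of Theorem 2.** Take $H=\bar\Xi\dot f$ in (S.8). This is allowed because $JJ^\top=I_K+\rho^{(0)}\rho^{(0)\top}$ and $\rho^{(0)}$ is bounded by (S.1). The exact identity $\hat\rho-\rho^{(0)}=J\hat\delta_\alpha/\hat\alpha_0$ gives
$$
\bar Z\,\bar\Xi(\hat\theta-\theta^{(0)}-\bar b)=\operatorname{diag}(I_{qd},\hat\alpha_0^{-1}I_K)\,H\tilde Z\{\hat\delta-b(\hat\beta)\}.
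$$
Now $\hat\alpha_0\to1$ in probability, and the eigenvalues of $\bar\Omega=H\Omega H^\top$ lie in $[C_\Omega,C]$. The result follows from (S.8) and Slutsky's theorem. ∎

**Proof of Corollary 1.** By (S.5), $\omega(t)\le(1+\sqrt n\,t)\,\omega(n^{-1/2})$. Lemma 3 and Theorem 1 therefore give
$$
\sqrt{np}\,\|b(\hat\beta)\|\le\frac{C\omega(n^{-1/2})}{\sqrt p}\sum_{j=1}^p(1+n\|\hat\delta_j\|^2)=O_p\{\sqrt p\,\omega(n^{-1/2})\}.
$$
The same order holds for $\sqrt{np}\,\|\bar b\|$, so both centering terms are negligible under (2.1). For bounded $p$, (2.1) follows from Condition 4. In the Hölder case, $\sqrt p\,\omega(n^{-1/2})\le C(p/\sqrt n)^{1/2}\to0$. ∎

**Proof of Proposition 1.** Take $x_i=1$, the identity link, and $h(\mu)=1+\mu_+^{1+\gamma}$, where $\mu_+=\max(\mu,0)$. Let $W_1$ have ones at the positions $(2m-1,2m)$ and $(2m,2m-1)$ for $m\le p/4$, and zeros elsewhere. Set $\rho^{(0)}=1/2$, with $\beta_j^{(0)}=-1$ for $j\le p/2$ and $\beta_j^{(0)}=0$ for $j>p/2$. Let the $Y_i$ be independent $N(\beta^{(0)},\Sigma_0)$ vectors.

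Conditions 1–4 hold, and $h$ is continuously differentiable with $h\ge1$ on all of $\mathbb R$. Since $h(\beta_j^{(0)})=1$ and $h'(\beta_j^{(0)})=0$, direct calculation gives
$$
B=-\operatorname{diag}(\Sigma_0^{-1},1,1/2),\qquad U=\operatorname{diag}\left\{\Sigma_0^{-1},\begin{pmatrix}9/4&1\\1&5/4\end{pmatrix}\right\}.
$$
Both matrices are block diagonal, with fixed invertible blocks of size at most two. So $\|\Omega\|$ is bounded, and Condition 5 holds in the stronger form used by THZ.

Wherever $P(\alpha)$ exists, $\psi_\beta$ is an invertible matrix times $\bar Y-\beta$, where $\bar Y$ is the sample mean. Thus $\hat\beta=\bar Y$, and $\psi_\alpha=0$ then determines $\hat\alpha$ uniquely. Let $S_{jl}$ be the sample covariances with divisor $n$. By Chebyshev's inequality, with probability at least $1-p/n$ we have $\bar Y_j<0$, and so $h(\bar Y_j)=1$, for all $j\le p/2$. In that event,
$$
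\hat\alpha_1=\frac4p\sum_{m\le p/4}S_{2m-1,2m},\qquad\hat\alpha_0=\frac1p\sum_{j\le p}S_{jj}-\frac{n^{-(1+\gamma)/2}}p\sum_{j>p/2}\frac{S_{jj}\,(\sqrt n\,\bar Y_j)_+^{1+\gamma}}{h(\bar Y_j)} .
$$
The first two averages equal $1/2$ and $1$, respectively, up to errors $O_p\{(np)^{-1/2}\}$. These errors are $o_p(n^{-(1+\gamma)/2})$ because $p/n^\gamma\to\infty$.

The terms of the last sum are independent and identically distributed, with bounded second moments. In each term, $\sqrt n\,\bar Y_j$ is standard normal and independent of $S_{jj}$. By dominated convergence, their common mean tends to $\kappa=E\xi_+^{1+\gamma}>0$, where $\xi\sim N(0,1)$. Hence, in probability,
$$
n^{(1+\gamma)/2}(\hat\alpha_0-1)\to-\kappa/2,\qquad n^{(1+\gamma)/2}(\hat\rho-1/2)\to\kappa/4 .
$$
Multiplying by $(p/n^\gamma)^{1/2}\to\infty$ proves the proposition. ∎
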